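\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Vis}{\operatorname{Vis}}
\newcommand{\Complete}{\textnormal{\textsc{Complete}}}
\newcommand{\Separate}{\textnormal{\textsc{Separate}}}
\newcommand{\Select}{\textnormal{\textsc{SelectHubs}}}

\title{\bf Balanced Exponentiation Beyond Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
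\maketitle

\begin{abstract}
Balanced exponentiation [Grunau, Latypov, Maus, Pai, Uitto, DISC'23] explores a forest to distance $k$ in $O(\log k)$ rounds of low-space massively parallel computation (\mpc), even if its neighborhoods are too large to store. We ask which other graphs can be explored at this speed. We show that it suffices for their distances to have a short description by hubs.

Suppose that a directed graph with $n$ nodes, $m$ arcs and polynomially bounded positive integer lengths has a hub labeling with at most $h$ hubs per node for the distances up to $k$. For any constant $\eps>0$, our randomized algorithm finds such a labeling with $O(h^2n^\eps)$ hubs per node in $O(\log k)$ rounds and $O((m+n)h^6n^\eps)$ global space. Its only inputs are the graph and $k$.

This gives exact shortest paths up to distance $k$ in $O(\log k)$ rounds and $O(n^{1+\eps})$ global space for graphs of treewidth $n^{o(1)}$ and, when $k=n^{o(1)}$, for graphs that exclude a fixed minor. Under the 1 vs 2 cycle conjecture, the number of rounds for computing the labeling is optimal for $\log^2 n\le k\le n$.
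\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Many fast algorithms in the low-space \mpc model start by collecting the $k$-hop neighborhood of every node in $O(\log k)$ rounds. This requires small neighborhoods, and so it already fails on a star. For forests, Grunau, Latypov, Maus, Pai and Uitto \cite{GLMPU23}, building on \cite{BLMOU23}, avoid the problem by \emph{balanced exponentiation}: each node of a small subtree learns its $k$-hop neighborhood in all directions but one. We study the following question.

\begin{center}
\emph{On which graphs can exponentiation be balanced?}
\end{center}

Directions lose their meaning once there are cycles. If we add a universal node to a path, then every direction at every node leads to the whole graph within three hops. Still, the distances in this graph are easy to describe, as the universal node lies on a shortest path between any two non-adjacent nodes. The idea that does carry over from forests is that a node may stop exploring at a few nodes and leave the rest to them.

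Hub labelings \cite{CHKZ03,GPPR04} make this precise. In a \emph{$k$-hub labeling}, every node stores some nodes, its \emph{hubs}, along with distances. Any two nodes at distance at most $k$ must share a hub that lies on a shortest path between them. The \emph{size} of the labeling is the largest number of hubs of a node (see Definition~\ref{def:hub}). We show that if a small labeling exists, then one can be found at the speed of ordinary exponentiation.

Throughout, graphs may be directed, and arc lengths are positive integers. The lengths and the radius $k\ge2$ are at most $\poly(n)$.

\begin{theorem}\label{thm:main}
Fix $\eps>0$. There is a randomized low-space \mpc algorithm that, given $k$ and a graph $G$ with $n$ nodes and $m$ arcs, with high probability computes a $k$-hub labeling of size $O(h^2n^\eps)$ in $O(\log k)$ rounds and $O((m+n)h^6n^\eps)$ global space. Here $h$ is the minimum size of a $k$-hub labeling of $G$, which the algorithm need not know.
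\end{theorem}

The algorithm receives no embedding, decomposition or node order. Structure theory enters only through bounds on $h$, as in the next result.

\begin{corollary}\label{cor:classes}
Fix $\eps>0$ and an integer $q\ge4$. Suppose that the undirected graph underlying $G$ either
\begin{enumerate}
\item has treewidth at most $n^{\eps/10}$, or
\item has no $K_q$ minor, and $k\le n^{\eps/(10q)}$.
\end{enumerate}
Then, with high probability, a $k$-hub labeling can be computed in $O(\log k)$ low-space \mpc rounds and $O(n^{1+\eps})$ global space. Afterwards, $O(1)$ rounds and the same space suffice to find the distances of any $n$ given pairs, or the distances from a given set of sources to all nodes. Distances up to $k$ are exact, and the others are reported as larger than $k$.
\end{corollary}

For example, a breadth-first search tree of an unweighted planar graph of polylogarithmic diameter can be computed in $O(\log\log n)$ rounds. Under the 1 vs 2 cycle conjecture, the number of rounds in Theorem~\ref{thm:main} is optimal for $\log^2n\le k\le n$ (Theorem~\ref{thm:lower}).

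The generality has a cost. On forests, the procedure of \cite{GLMPU23} is deterministic and needs only $O(n\poly(k))$ global space. Ours is randomized, has an $n^\eps$ overhead in space, and hides a factor $(1/\eps)^{O(1/\eps)}$ in its round complexity. Also, $k$ bounds the length of a path. It is the number of hops only when all lengths are one.

\subsection{The \mpc Model and Graph Exponentiation}

In the low-space \mpc model \cite{KSV10,GSZ11}, the input is spread over machines with $O(n^\delta)$ words of memory each, for an arbitrary constant $0<\delta<1$. A word has $O(\log n)$ bits. In one round, each machine computes locally and then sends and receives $O(n^\delta)$ words. The \emph{global space} is the total memory of all machines. The \emph{1 vs 2 cycle conjecture} says that no $o(\log n)$-round algorithm with polynomial global space can distinguish, with high probability, a cycle of length $n$ from two cycles of length $n/2$ (see \cite{GKU19}).

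\subparagraph*{Exact Distances.}
There are two basic ways to compute distances up to $k$. The Bellman--Ford algorithm handles one source in $O(k)$ rounds and linear space. Graph exponentiation \cite{LW10}, or repeated squaring of the distance matrix, takes $O(\log k)$ rounds but stores every pair at distance at most $k$, and there may be $n^2$ of them. For forests, balanced exponentiation leads to algorithms with linear space and a number of rounds logarithmic in the diameter \cite{BLMOU23,Gupta23}. For graphs with small separators, one can simulate PRAM algorithms \cite{Cohen96,CZ98}, whose time bounds are polylogarithmic in $n$ regardless of $k$. We are not aware of an earlier algorithm that achieves both bounds of Corollary~\ref{cor:classes}, even for one source in an unweighted planar graph with $k=\poly(\log n)$.

\subsection{Our Technical Contribution}

An $H$-decomposition, the central object of \cite{GLMPU23}, arranges a forest in layers so that each node has few neighbors in its own and higher layers. We use a long-range version of this idea. Say that two nodes within the current radius \emph{see} each other past a set $X$ if all shortest paths between them avoid $X$. We compute a constant number of layers such that every node sees only $O(h^2n^\eps)$ nodes of each layer past the higher layers. These nodes become its hubs.

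Each layer is obtained from the one below by solving the following problem. Given a set $U$ and a number $s$, find a small set $X$ such that no node sees more than a $1/s$ fraction of $U$ past $X$. We call $X$ an \emph{$s$-separator} for $U$. If a labeling of size $h$ is known, this is easy: take the at most $h^2s$ nodes that are hubs of more than a $1/(hs)$ fraction of $U$. Our main technical contribution is a procedure that finds an $s$-separator with $O(h^2sn^\eps)$ nodes in $O(1)$ rounds without knowing that labeling. It needs only a labeling for half the radius.

\subsection{Our Method in a Nutshell}

We double the radius $O(\log k)$ times. A labeling for radius $r/2$ supplies shortcuts with which every distance up to $r$ is realized in five hops. It is tempting to build the new labels out of the old ones. But if each doubling squares the label size, then the bound is useless after a few steps. We therefore choose all hubs afresh for every radius and use the old labels only for moving through the graph. The size of the new labels depends on $h$ and $n$ alone, so the losses do not accumulate.

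Two obstacles remain. The first is that we cannot list the pairs that still need a hub, so we have to sample them. A search from many sampled nodes is affordable only if no node is reached by too many of them, and this is exactly what a separator guarantees. To stop the searches at that separator, we need labels for its nodes, and computing those needs another separator. This circular dependence resolves into a recursion. For a small power $\sigma$ of $n$, all auxiliary tasks in the construction of an $s$-separator need only $(s/\sigma)$-separators or coarser ones. Hence the recursion has constant depth.

The second obstacle is that a long path may consist entirely of attractive hubs, and we cannot afford to take them all. We select attractive nodes at random, with a probability that grows by a factor $\sigma$ per phase. A node drops out once few of the remaining sampled pairs have a shortest path through it. In the end, no node is on the shortest paths of many remaining pairs. This holds in particular for the hubs of the unknown optimal labeling, which implies that few pairs remain. It is the only place where the analysis uses that labeling.

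\subsection{Further Related Work}

\subparagraph*{Hub Labelings.}
The total and the maximum label size can be approximated within a factor $O(\log n)$ in polynomial time \cite{CHKZ03,BGGN16}. These algorithms give smaller labels than ours, but they work with all pairs of nodes. Several of our ingredients come from earlier work. Labels defined by a hierarchy of nodes are due to Abraham, Delling, Goldberg and Werneck \cite{ADGW12}. Pruning a search with the labels computed so far is due to Akiba, Iwata and Yoshida \cite{AIY13}. Delling, Goldberg, Pajor and Werneck \cite{DGPW14} use sampled shortest paths to choose hubs heuristically. Random selection among attractive candidates is standard in parallel set cover \cite{BRS94}. What we add is the separator recursion and its analysis, which bound the rounds, the space and the label size on every graph.

\subparagraph*{Exploration in Sparse Graphs.}
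Guided exploration has been used to compute layerings, orientations and colorings of graphs of low arboricity, both in adaptive \mpc \cite{LMPU24} and in low-space \mpc \cite{GG26}. These procedures are not designed to preserve distances.

\subparagraph*{Approximate Distances.}
In undirected graphs, $(1+\eps)$-approximate single-source distances can be computed with polylogarithmic depth and near-linear work \cite{ASZ20,Li20}. For planar graphs that come with a straight-line drawing, $O(1)$ \mpc rounds suffice for this approximation \cite{CZ24}.

\subsection{Outline}
Section~\ref{sec:partial} introduces partial labelings and shows how to extend them and search with them. Section~\ref{sec:main} proves Theorem~\ref{thm:main} using one subroutine, which is presented in Section~\ref{sec:select}. Section~\ref{sec:apps} proves Corollary~\ref{cor:classes}, and Section~\ref{sec:lower} contains the conditional lower bound.

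\section{Preliminaries and Notation}

The input is a directed graph $G=(V,E)$ without loops or parallel arcs. An undirected edge is treated as two opposite arcs. We write $d(u,v)$ for the distance from $u$ to $v$. Pairs are ordered and may have equal entries. A pair $(u,v)$ is \emph{$r$-close} if $d(u,v)\le r$. For such a pair, let
\[
I(u,v)=\{x\in V\mid d(u,x)+d(x,v)=d(u,v)\}
\]
be the set of nodes on its shortest paths. As lengths are positive, $I(v,v)=\{v\}$. For a non-empty set $U\subseteq V$, we write $\mu_U(A)=|A\cap U|/|U|$.

\begin{definition}[Hub Labeling]\label{def:hub}
A \emph{labeling} $L$ assigns two sets $L^+(v),L^-(v)\subseteq V$ to every node $v$. Each $x\in L^+(v)$ is stored with $d(v,x)$, and each $x\in L^-(v)$ with $d(x,v)$. Let $L(v)=L^+(v)\cup L^-(v)$. The \emph{size} of $L$ is $\max_v|L(v)|$. We say that $L$ \emph{covers} a pair $(u,v)$ if
\[
L^+(u)\cap L^-(v)\cap I(u,v)\neq\emptyset .
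\]
An \emph{$r$-hub labeling} is a labeling that covers all $r$-close pairs.
\end{definition}

Let $d_L(u,v)$ be the minimum of $d(u,x)+d(x,v)$ over $x\in L^+(u)\cap L^-(v)$, or $\infty$ if there is no such $x$. Always $d_L(u,v)\ge d(u,v)$. For a pair at finite distance, equality holds if and only if $L$ covers the pair.

\subparagraph*{Standard Tools.}
Sorting, prefix sums and minima, and batched searches in a sorted list take $O(1)$ rounds and linear global space \cite{GSZ11}. They allow us to \emph{join} two lists, that is, to output all pairs of records with equal keys, in $O(1)$ rounds and space linear in the input and output. Indeed, we can sort by key, count the outputs for each key, reserve positions by prefix sums, and let each position look up its two records. Note that the size of the output is known before it is produced.

We use two Chernoff bounds for a sum $T$ of independent random variables in $[0,1]$. If $\mathbb E[T]\le M$, then $\Pr[T>2M]\le e^{-M/3}$. If $\mathbb E[T]\ge M$, then $\Pr[T\le M/2]\le e^{-M/8}$. ``With high probability'' means with probability at least $1-n^{-c}$ for any desired constant $c$. We assume that $n$ is large in terms of the fixed constants, on which the $O$-notation may depend.

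\section{Partial Hub Labelings}\label{sec:partial}

Fix a radius $r$. Until the radius changes, \emph{close} means $r$-close.

\begin{definition}[Visibility]
Let $X\subseteq V$. A pair $(u,v)$ is \emph{$X$-visible} if it is close and $I(u,v)\cap X=\emptyset$. Let $\Vis_X(v)$ be the set of nodes $u$ for which $(u,v)$ or $(v,u)$ is $X$-visible.
\end{definition}

Enlarging $X$ can only shrink $\Vis_X(v)$. Visibility also passes to subpaths.

\begin{observation}\label{obs:sub}
If $(u,v)$ is $X$-visible and $x\in I(u,v)$, then $(u,x)$ and $(x,v)$ are $X$-visible.
\end{observation}
\begin{proof}
A shortest path from $u$ to $x$ followed by a shortest path from $x$ to $v$ is a shortest path from $u$ to $v$. So both pairs are close, and $I(u,x)\cup I(x,v)\subseteq I(u,v)$.
\end{proof}

\begin{definition}[Partial Labeling]
A labeling $L$ is a \emph{partial labeling for $W\subseteq V$} if $L(v)\subseteq W$ for all $v$, and $L$ covers every close pair that is not $W$-visible.
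\end{definition}

The empty labeling is a partial labeling for $\emptyset$, and a partial labeling for $V$ is an $r$-hub labeling. A partial labeling for $W$ covers no $W$-visible pair, because all its hubs are in $W$. Thus, for every close pair,
\begin{equation}\label{eq:test}
(u,v)\text{ is $W$-visible}\iff d_L(u,v)>d(u,v).
\end{equation}
The next lemma adds one layer to a partial labeling.

\begin{lemma}[Extension]\label{lem:extend}
Let $L$ be a partial labeling for $W$, and let $X\subseteq V$. For all $x\in X$ and $v\in V$, add $x$ to $L^+(v)$ if $(v,x)$ is $W$-visible, and to $L^-(v)$ if $(x,v)$ is $W$-visible. The result is a partial labeling for $W\cup X$. The size grows by at most $\max_v|X\cap\Vis_W(v)|$.
\end{lemma}
\begin{proof}
Consider a close pair $(u,v)$ that is not $(W\cup X)$-visible. If it is not $W$-visible, it was already covered. Otherwise there is an $x\in I(u,v)\cap X$. By Observation~\ref{obs:sub}, this node is added to both $L^+(u)$ and $L^-(v)$. All nodes added to $L(v)$ lie in $X\cap\Vis_W(v)$, which gives the remaining claims.
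\end{proof}

To compute an extension quickly, we use the labeling from the previous radius.

\begin{definition}[Shortcut Graph]
A \emph{shortcut graph} for radius $r$ is a weighted directed graph $H$ on $V$ with two properties. Every arc $(u,v)$ has length at least $d(u,v)$. For every $r$-close pair $(u,v)$, there is a walk from $u$ to $v$ with at most five arcs and length $d(u,v)$.
\end{definition}

Since lengths are positive integers, $G$ is a shortcut graph for radius $1$.

\begin{lemma}[Doubling]\label{lem:double}
Let $L$ be an $r'$-hub labeling with $r'\ge r/2$. Add to $G$ the arcs $(v,x)$ for $x\in L^+(v)$ and $(x,v)$ for $x\in L^-(v)$, with the stored distances as lengths. The result is a shortcut graph for radius $r$.
\end{lemma}
\begin{proof}
The first property is clear. Every $r'$-close pair is joined by a walk with two new arcs and the correct length. For any other $r$-close pair $(u,v)$, take a shortest path. Let $w$ be its last node with $d(u,w)\le r'$, and let $w'$ be the next node. Then $d(w',v)<r-r'\le r'$. We use two arcs from $u$ to $w$, the arc $(w,w')$ of $G$, and two arcs from $w'$ to $v$.
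\end{proof}

\begin{lemma}[Pruned Search]\label{lem:search}
Suppose we are given a shortcut graph $H$ with $m_H$ arcs, a partial labeling $L$ for $W$ of size at most $\ell$, and a set $A$ with $|A\cap\Vis_W(v)|\le b$ for all $v$, where $b,\ell\ge1$. Then all $W$-visible pairs with an endpoint in $A$, together with their distances, can be computed in $O(1)$ rounds and $O((m_H+n)b\ell)$ global space.
\end{lemma}
\begin{proof}
We find the pairs whose first node is in $A$. The others are found in the same way with all arcs reversed. Start with a record $(x,x,0)$ for each $x\in A\setminus W$, and repeat the following steps five times.
\begin{enumerate}
\item For each record $(x,v,c)$ and each arc $(v,w)$ of $H$ of length $c'$, add $(x,w,c+c')$.
\item For each pair $(x,w)$, keep only one record, with the smallest third entry.
\item Delete each record $(x,w,c)$ with $c>r$ or $c\ge d_L(x,w)$.
\end{enumerate}
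Every record $(x,w,c)$ has $c\ge d(x,w)$. If it survives Step~3, then $(x,w)$ is close and $d_L(x,w)>d(x,w)$, so the pair is $W$-visible by \eqref{eq:test}.

Conversely, let $(x,w)$ be $W$-visible with $x\in A$, and take a walk in $H$ from $x$ to $w$ with at most five arcs and length $d(x,w)$. Each node $v$ of the walk lies in $I(x,w)$, and the prefix ending at $v$ has length $d(x,v)$. By Observation~\ref{obs:sub} and \eqref{eq:test}, the record $(x,v,d(x,v))$ is never lost once it is created. By induction along the walk, $(x,w,d(x,w))$ is present at the end.

At the start of each repetition, every node is the second entry of at most $b$ records. So there are $O((m_H+n)b)$ records after Step~1, which is a join. For each of them, we evaluate $d_L(x,w)$ by looking up the at most $\ell$ nodes of $L^-(w)$ in $L^+(x)$.
\end{proof}

\section{Hub Labelings in \mpc}\label{sec:main}

In this section we show how to carry out one doubling step in $O(1)$ rounds. The selection of new hubs is used as a black box and is deferred to Section~\ref{sec:select}.

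\subparagraph*{Setting.}
For now, we are given an integer $h$ such that $G$ has an $r$-hub labeling $L_*$ of size at most $h$. The labeling $L_*$ appears only in the analysis. Let $J=\lceil27/\eps\rceil$, let $\sigma$ be the smallest power of two with $\sigma^J\ge n$, and put
\[
B=h^2\sigma^7,\qquad \Lambda=(m+nB)B^2 .
\]
Note that $n^{1/J}\le\sigma<2n^{1/J}$. We are also given a shortcut graph for radius $r$ with $O(m+nB)$ arcs. Thus a pruned search with $b,\ell=O(B)$ needs $O(\Lambda)$ global space. We call a probability \emph{negligible} if it is at most $\poly(n)\cdot e^{-\Omega(\sigma)}$.

\begin{definition}[Separator]
A set $X$ is an \emph{$s$-separator} for $U\subseteq V$ if $|U\cap\Vis_X(v)|\le|U|/s$ for every $v\in V$.
\end{definition}

The empty set is a $1$-separator, and every superset of an $s$-separator is an $s$-separator. The condition applies to all nodes $v$, including those outside $U$, because a search from $U$ passes through them.

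Our subroutine turns a bound that holds for every node into a stronger bound that holds on average.

\begin{lemma}[Hub Selection]\label{lem:select}
Let $1\le i\le J$, and let $P,Q\subseteq V$ be non-empty. Let $W$ be a $\sigma^{i-1}$-separator for both $P$ and $Q$, and let $L$ be a partial labeling for $W$ of size at most $(J+1)B$. There is an $O(1)$-round algorithm $\Select(P,Q,W,L,i)$ that, except with negligible probability, uses $O(\Lambda)$ global space and returns a set $Y$ such that
\begin{enumerate}
\item $|Y|\le2048JB\sigma^{i-2}$, and
\item at most a $1/(8\sigma^{i+1})$ fraction of the pairs in $P\times Q$ is $(W\cup Y)$-visible.
\end{enumerate}
\end{lemma}

\subparagraph*{High Level Overview.}
Algorithm~\ref{alg:main} consists of two functions that call each other. $\Complete(X,i)$ computes a partial labeling for a superset of $X$. It finds a separator for $X$, handles that separator recursively, and then adds $X$ as the lowest layer. $\Separate(U,i)$ computes a $\sigma^i$-separator for $U$. It maintains a set $Z$ of nodes that may still see too much of $U$. Hub selection between $Z$ and $U$ shrinks $Z$ by a factor $\sigma$, so $J$ repetitions take care of every node. All calls are executed one after another and use fresh randomness.

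\begin{algorithm}[t]
\caption{One doubling step, started as $\Complete(V,J)$.}\label{alg:main}
\begin{algorithmic}[1]
\Function{Complete}{$X,i$}
  \If{$i=0$}
    \State $W\gets\emptyset$; $L\gets$ the empty labeling
  \Else
    \State $X'\gets\Separate(X,i)$
    \State $(W,L)\gets\Complete(X',i-1)$
  \EndIf
  \State Run a pruned search from $X$ and extend $L$ as in Lemma~\ref{lem:extend}\label{l:extend}
  \State \Return $(W\cup X,L)$
\EndFunction
\Statex
\Function{Separate}{$U,i$}
  \If{$i=0$ or $U=\emptyset$} \Return $\emptyset$ \EndIf
  \State $s\gets\sigma^i$; $t\gets h^2\sigma^4s$; $Z\gets V$
  \State $X\gets\Separate(U,i-1)$\label{l:coarseU}
  \For{$J$ iterations, stopping early if $Z=\emptyset$,}
    \State $X\gets X\cup\Separate(Z,i-1)$\label{l:coarseZ}
    \State $(X,L)\gets\Complete(X,i-1)$\label{l:c1}
    \State $X\gets X\cup\Select(Z,U,X,L,i)\cup\Select(U,Z,X,L,i)$\label{l:select}
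    \State $(X,L)\gets\Complete(X,i-1)$\label{l:c2}
    \State Draw $u_1,\dots,u_t\in U$ uniformly and independently\label{l:sample}
    \State Run a pruned search from these nodes, using $X$ and $L$\label{l:search}
    \State $Z\gets\{z\in Z\mid u_\beta\in\Vis_X(z)\text{ for more than $t/(2s)$ indices }\beta\}$\label{l:filter}
  \EndFor
  \State \Return $X$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{observation}\label{obs:filter}
Suppose that $X$ is a $\sigma^{i-1}$-separator for $U$ in Line~\ref{l:sample}. Except with negligible probability, the following holds for all $z\in V$.
\begin{enumerate}
\item At most $2h^2\sigma^5\le B$ samples lie in $\Vis_X(z)$.
\item If $\mu_U(\Vis_X(z))>1/s$, then more than $t/(2s)$ samples lie in $\Vis_X(z)$.
\item If $\mu_U(\Vis_X(z))\le1/(4s)$, then at most $t/(2s)$ samples lie in $\Vis_X(z)$.
\end{enumerate}
\end{observation}
\begin{proof}
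The number of samples in $\Vis_X(z)$ is binomial with mean $t\mu_U(\Vis_X(z))\le t\sigma/s=h^2\sigma^5$. Since $t/s\ge\sigma$, all three claims follow from the Chernoff bounds and a union bound over $z$.
\end{proof}

\begin{lemma}\label{lem:recursion}
For $0\le i\le J$, the following statements hold except with negligible probability.
\begin{enumerate}
\item[(a)] $\Separate(U,i)$ returns a $\sigma^i$-separator for $U$ with at most $B\sigma^{i-1}$ nodes.
\item[(b)] If $|X|\le B\sigma^i$, then $\Complete(X,i)$ returns a superset of $X$ with at most $|X|+2B\sigma^{i-1}$ nodes, and a partial labeling for that superset of size at most $(i+1)B$.
\end{enumerate}
Both calls use $O(1)$ rounds and $O(\Lambda)$ global space.
\end{lemma}
\begin{proof}
A call to $\Complete$ with index $i$ makes at most one call to $\Separate$ with index $i$, and at most one call with index $i-1$. A call to $\Separate$ with index $i$ makes at most $3J+1$ recursive calls, all with index $i-1$. So there are $J^{O(J)}=O(1)$ calls in total. By a union bound, we may assume that the conclusions of Lemma~\ref{lem:select} and Observation~\ref{obs:filter} hold whenever their hypotheses do. We argue by induction on $i$, proving (a) before (b).

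For $i=0$, statement (a) is trivial. In (b) we have $|X|\le B$, so Lemmas~\ref{lem:search} and~\ref{lem:extend} apply with at most $B$ new hubs per node. Now let $i\ge1$.

\emph{Size in (a).} Line~\ref{l:coarseU} contributes at most $B\sigma^{i-2}$ nodes to $X$. In each iteration, Line~\ref{l:coarseZ} adds at most $B\sigma^{i-2}$ nodes. After that line, $X$ is a $\sigma^{i-1}$-separator for both $U$ and $Z$. As long as $|X|\le B\sigma^{i-1}$, statement (b) for $i-1$ applies to Lines~\ref{l:c1} and~\ref{l:c2}. Each of them then adds at most $2B\sigma^{i-2}$ nodes and gives a labeling of size at most $iB$. Hence Lemma~\ref{lem:select} applies to both calls in Line~\ref{l:select}, which together add at most $4096JB\sigma^{i-2}$ nodes. All these contributions sum to at most
\[
(1+5J+4096J^2)\,B\sigma^{i-2}\le B\sigma^{i-1},
\]
where we use that $n$ is large. So the condition $|X|\le B\sigma^{i-1}$ holds throughout.

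\emph{Separation in (a).} Consider one iteration. After Line~\ref{l:select}, the fraction of $X$-visible pairs is at most $1/(8s\sigma)$ in each of $Z\times U$ and $U\times Z$. Line~\ref{l:c2} only enlarges $X$. Therefore, just before Line~\ref{l:filter},
\[
\frac1{|Z|}\sum_{z\in Z}\mu_U(\Vis_X(z))\le\frac1{4s\sigma}.
\]
It follows that fewer than $|Z|/\sigma$ nodes $z\in Z$ have $\mu_U(\Vis_X(z))>1/(4s)$. By Observation~\ref{obs:filter}, all other nodes leave $Z$. As $\sigma^J\ge n$, the set $Z$ is empty after at most $J$ iterations. By the same observation, a node $z$ leaves $Z$ only if $\mu_U(\Vis_X(z))\le1/s$, and this remains true as $X$ grows. So the returned set is an $s$-separator for $U$.

\emph{Statement (b).} By (a), we have $|X'|\le B\sigma^{i-1}$. So (b) for $i-1$ applies to the recursive call. It gives a set $W\supseteq X'$ with
\[
|W|\le B\sigma^{i-1}+2B\sigma^{i-2}\le2B\sigma^{i-1},
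\]
and a partial labeling for $W$ of size at most $iB$. Since $W$ is a $\sigma^i$-separator for $X$, every node $v$ has $|X\cap\Vis_W(v)|\le|X|/\sigma^i\le B$. By Lemmas~\ref{lem:search} and~\ref{lem:extend}, Line~\ref{l:extend} yields a partial labeling for $W\cup X$ of size at most $(i+1)B$.

\emph{Rounds and space.} We have seen that the searches in Lines~\ref{l:extend} and~\ref{l:search} have $b,\ell=O(B)$. A sample has $t\le h^2\sigma^4\sigma^J=O(nB)$ entries. So, apart from its recursive calls, each call takes $O(1)$ rounds and $O(\Lambda)$ space. There are $O(1)$ calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First suppose that we know an upper bound $h$ on the minimum size of a $k$-hub labeling. It is valid for all radii $r\le k$. Process the radii $r_j=\min\{2^j,k\}$ for $j=0,\dots,\lceil\log_2k\rceil$. For $r_0$, use $G$ as the shortcut graph. For each later radius, build the shortcut graph from the previous labeling by Lemma~\ref{lem:double}. In both cases call $\Complete(V,J)$, which is allowed as $n\le B\sigma^J$.

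By Lemma~\ref{lem:recursion}, this call returns an $r_j$-hub labeling of size at most $(J+1)B$ in $O(1)$ rounds. So the next shortcut graph again has $O(m+nB)$ arcs. A union bound over the radii shows that, with high probability, we obtain a $k$-hub labeling of size $O(h^2\sigma^7)$ in $O(\log k)$ rounds and $O((m+n)h^6\sigma^{21})$ global space.

If no bound is known, try $h=1,\sigma,\dots,\sigma^J$ in this order. Abandon a trial as soon as it would exceed its bound on the space or the label size, and stop at the first trial that finishes. Its output is a correct labeling, because the correctness of the search and of the extension depends neither on $h$ nor on the random choices. The minimum size is at most $n$, so some guess reaches it. The first such guess exceeds it by a factor less than $\sigma$, and its trial finishes with high probability. In terms of the true minimum $h$, the label size is therefore $O(h^2\sigma^9)$ and the space is $O((m+n)h^6\sigma^{27})$. Finally, $\sigma^{27}=O(n^\eps)$.
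\end{proof}

\section{Massively Parallel Hub Selection}\label{sec:select}

This section proves Lemma~\ref{lem:select}. Fix inputs $P,Q,W,L,i$ as in its statement, and set
\[
s=\sigma^i,\qquad a=\frac\sigma s,\qquad \theta=\frac1{(8hs\sigma)^2},\qquad t=h^2\sigma^4s,\qquad p_j=\sigma^{j-J}\quad(0\le j\le J).
\]
We will use the identities
\begin{equation}\label{eq:param}
ta=h^2\sigma^5,\qquad \frac{t\theta}{a}=\frac\sigma{64},\qquad \frac a\theta=64h^2\sigma^3s .
\end{equation}
The hypothesis on $W$ says that
\begin{equation}\label{eq:coarse}
\mu_P(\Vis_W(x))\le a\quad\text{and}\quad\mu_Q(\Vis_W(x))\le a\qquad\text{for all }x\in V.
\end{equation}
The \emph{mass} of a set $R\subseteq P\times Q$ is $|R|/(|P||Q|)$.

Algorithm~\ref{alg:select} maintains the selected nodes $Y_j$ and a shrinking set $C_j$ of candidates. Its aim is that, for every node $x$, the visible pairs with a shortest path through $x$ have mass below $\theta$.

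\begin{algorithm}[ht]
\caption{Hub selection.}\label{alg:select}
\begin{algorithmic}[1]
\Function{SelectHubs}{$P,Q,W,L,i$}
  \State $C_0\gets V$; $Y_0\gets\emptyset$
  \For{$j=1,\dots,J$}
    \State Draw $u_1,\dots,u_t\in P$ and $v_1,\dots,v_t\in Q$ uniformly and independently
    \State Call an index pair $(\alpha,\beta)$ \emph{live} if $(u_\alpha,v_\beta)$ is $(W\cup Y_{j-1})$-visible
    \State $c_j(x)\gets$ the number of live pairs $(\alpha,\beta)$ with $x\in I(u_\alpha,v_\beta)$, for all $x\in V$
    \State $C_j\gets\{x\in C_{j-1}\mid c_j(x)\ge t^2\theta/8\}$
    \State Obtain $Y_j$ from $Y_{j-1}$ by adding each $x\in C_j$ independently with probability $p_j$
  \EndFor
  \State \Return $Y_J$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Implementation and Global Space}

There are $t^2$ index pairs, which is too many to inspect. Instead, each node lists the pairs that may pass through it.

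\begin{lemma}\label{lem:impl}
Except with negligible probability, every phase has at most $2t^2a$ live pairs and can be implemented in $O(1)$ rounds and $O(\Lambda)$ global space.
\end{lemma}
\begin{proof}
By \eqref{eq:coarse} and a Chernoff bound, except with negligible probability, each set $\Vis_W(x)$ contains $u_\alpha$ for at most $2ta$ indices $\alpha$, and $v_\beta$ for at most $2ta$ indices $\beta$. Taking $x=u_\alpha$ shows that each $\alpha$ is in at most $2ta$ live pairs. This proves the first claim.

As $4ta\le B$, we can run a pruned search from all sampled nodes with $b=B$. Next, for each node $x$, list the at most $(2ta)^2\le B^2$ triples $(\alpha,\beta,x)$ for which $(u_\alpha,x)$ and $(x,v_\beta)$ are $W$-visible. Keep a triple if $(u_\alpha,v_\beta)$ is $W$-visible and
\[
d(u_\alpha,x)+d(x,v_\beta)=d(u_\alpha,v_\beta).
\]
Both conditions are checked by look-ups in the output of the search. By Observation~\ref{obs:sub}, the remaining triples list exactly the set $I(u_\alpha,v_\beta)$ for each $W$-visible sampled pair. Now discard all index pairs that have a triple with $x\in Y_{j-1}$. Counting the remaining triples of each node gives $c_j$.

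These are $O(1)$ joins and sorts on $O(nB^2+t)=O(\Lambda)$ records.
\end{proof}

\subsection{Number of Selected Nodes}

A pair with many candidates on its shortest paths is likely to be hit. So the surviving pairs contain few candidates, and this limits the number of candidates in the next phase.

\begin{lemma}\label{lem:size}
Except with negligible probability, $|Y_J|\le2048Jh^2\sigma^5s$.
\end{lemma}
\begin{proof}
We claim that, except with negligible probability, for all $0\le j\le J$,
\begin{equation}\label{eq:thin}
|I(u,v)\cap C_j|\le\sigma/p_j\qquad\text{for every $(W\cup Y_j)$-visible pair }(u,v).
\end{equation}
For $j=0$, this holds because $n\le1/p_0$. For $j\ge1$, condition on everything up to the definition of $C_j$. If a close pair has more than $\sigma/p_j$ nodes of $C_j$ in $I(u,v)$, then the probability that none of them is selected is at most $e^{-\sigma}$. A union bound over the pairs and phases gives the claim.

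Now count the incidences between the live pairs of phase $j$ and the nodes of $C_j\subseteq C_{j-1}$. By Lemma~\ref{lem:impl} and by \eqref{eq:thin} for $j-1$,
\[
|C_j|\cdot\frac{t^2\theta}8\le\sum_{x\in C_j}c_j(x)\le2t^2a\cdot\frac\sigma{p_{j-1}} .
\]
Using $p_j=\sigma p_{j-1}$ and \eqref{eq:param}, we get $p_j|C_j|\le16\sigma^2a/\theta=1024h^2\sigma^5s$. This bound depends only on events that precede the selection in phase $j$. By a Chernoff bound, that selection adds more than $2048h^2\sigma^5s$ nodes only with negligible probability. Summing over the $J$ phases proves the lemma.
\end{proof}

\subsection{Measure of Progress}

For $x\in V$ and $0\le j\le J$, define
\[
R_j(x)=\{(u,v)\in P\times Q\mid (u,v)\text{ is $(W\cup Y_j)$-visible and }x\in I(u,v)\}.
\]
These sets shrink as $j$ grows. We first show that a node with a large set stays a candidate. The sampled pairs are not independent, so we treat the two samples one after the other.

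\begin{lemma}\label{lem:heavy}
Except with negligible probability, the following holds for all $x\in V$ and $1\le j\le J$. If $R_{j-1}(x)$ has mass at least $\theta$, then $c_j(x)\ge t^2\theta/8$.
\end{lemma}
\begin{proof}
Fix $x$ and $j$, and condition on the first $j-1$ phases. This determines $R=R_{j-1}(x)$, and $c_j(x)$ is the number of index pairs with $(u_\alpha,v_\beta)\in R$. Assume that $R$ has mass at least $\theta$. For $u\in P$, put
\[
f(u)=\mu_Q(\{v\mid(u,v)\in R\}).
\]
The average of $f$ over $P$ is the mass of $R$. By Observation~\ref{obs:sub}, both nodes of every pair in $R$ lie in $\Vis_W(x)$. So \eqref{eq:coarse} shows that $f\le a$, and that $f$ is non-zero on at most an $a$ fraction of $P$.

Call $u$ \emph{rich} if $f(u)\ge\theta/(2a)$. The other nodes contribute at most $a\cdot\theta/(2a)=\theta/2$ to the average of $f$. Hence
\[
F=\sum_{\alpha\,:\,u_\alpha\text{ is rich}}f(u_\alpha)
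\]
is a sum of $t$ independent variables in $[0,a]$ with $\mathbb E[F]\ge t\theta/2$. By \eqref{eq:param} we have $t\theta/(2a)=\sigma/128$. A Chernoff bound for $F/a$ gives $F\ge t\theta/4$, except with negligible probability.

For a fixed rich node $u$, the number of indices $\beta$ with $(u,v_\beta)\in R$ is binomial with mean $tf(u)\ge\sigma/128$. So, except with negligible probability, this number is at least $tf(u)/2$ for all rich $u$ simultaneously. When both events hold, $c_j(x)\ge tF/2\ge t^2\theta/8$. A union bound over $x$ and $j$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:progress}
Except with negligible probability, the $(W\cup Y_J)$-visible pairs in $P\times Q$ have mass at most $1/(8s\sigma)$.
\end{lemma}
\begin{proof}
Assume the conclusion of Lemma~\ref{lem:heavy}. Then $R_J(x)$ has mass less than $\theta$ for every node $x$. Indeed, if $x\in C_J$, then $x\in Y_J$ because $p_J=1$, and so $R_J(x)$ is empty. Otherwise $x\in C_{j-1}\setminus C_j$ for some $j$, and already $R_{j-1}(x)$ has mass less than $\theta$.

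We now use the $r$-hub labeling $L_*$ of size at most $h$. Let $K_x=\{v\in V\mid x\in L_*(v)\}$. Every node lies in at most $h$ of these sets, so
\[
\sum_{x\in V}\mu_P(K_x)\le h\qquad\text{and}\qquad\sum_{x\in V}\mu_Q(K_x)\le h .
\]
Every $(W\cup Y_J)$-visible pair in $P\times Q$ is close, and hence is covered by $L_*$. It therefore belongs to $R_J(x)\cap(K_x\times K_x)$ for some $x$. The total mass of these pairs is at most
\begin{align*}
\sum_{x\in V}\min\{\theta,\ \mu_P(K_x)\mu_Q(K_x)\}
&\le\sqrt\theta\,\sum_{x\in V}\sqrt{\mu_P(K_x)\mu_Q(K_x)}\\
&\le\sqrt\theta\,\sum_{x\in V}\frac{\mu_P(K_x)+\mu_Q(K_x)}2
\;\le\; h\sqrt\theta=\frac1{8s\sigma}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Algorithm~\ref{alg:select} has $J=O(1)$ phases, so Lemma~\ref{lem:impl} bounds its rounds and space. The first property follows from Lemma~\ref{lem:size}, as $h^2\sigma^5s=B\sigma^{i-2}$. The second is Lemma~\ref{lem:progress}.
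\end{proof}

\section{Shortest Paths, Treewidth, and Excluded Minors}\label{sec:apps}

A labeling lets every node take a minimum over its neighborhood without listing that neighborhood.

\begin{lemma}[Neighborhood Minima]\label{lem:minima}
Suppose we are given a $k$-hub labeling $L$ of size $\ell$, a number $\lambda\in\{0,1\}$, and for every node $u$ a value $f(u)$ that fits in a word or is $\infty$. In $O(1)$ rounds and $O(n\ell)$ global space, every node $v$ can learn the minimum of $f(u)+\lambda d(u,v)$ over all $u$ with $d(u,v)\le k$, and the minimizer with the smallest identifier.
\end{lemma}
\begin{proof}
For each node $x$, sort the nodes $u$ with $x\in L^+(u)$ by $d(u,x)$. Compute the lexicographic prefix minima of the pairs $(f(u)+\lambda d(u,x),u)$ along this list. For each $x\in L^-(v)$, node $v$ looks up the minimum over the prefix with $d(u,x)\le k-d(x,v)$ and adds $\lambda d(x,v)$ to its value. Then $v$ takes the smallest result.

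Every node $u$ considered in this way has $d(u,v)\le k$, and its value is not underestimated. Conversely, if $d(u,v)\le k$, then $u$ is considered with its exact value at a hub that covers $(u,v)$.
\end{proof}

With $\lambda=0$, this floods a minimum to distance $k$. With $\lambda=1$, and with $f$ equal to $0$ on a set of sources and $\infty$ elsewhere, it gives the distance from the nearest source. A shortest-path forest follows by letting each reached node, other than the sources, choose an incoming arc that attains its distance.

It remains to recall two known constructions of small labelings. Both concern the underlying undirected graph, and both use the same set for $L^+(v)$ and $L^-(v)$.

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
Suppose that the treewidth is at most $\tau$, where $\tau\ge1$. We use the separator construction of \cite{GPPR04}. Every subgraph has a set of at most $\tau+1$ nodes whose removal leaves components with at most half of its nodes. Remove such a set and recurse on the components. Let $L(v)$ be the union of the sets removed from the pieces that contain $v$. For any path, consider the last piece of the recursion that contains all of it. The set removed from this piece meets the path, and it is part of the labels of both endpoints. Hence $h=O(\tau\log n)$ for every $k$. Moreover, $m=O(\tau n)$.

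Suppose that there is no $K_q$ minor. Then $m=O(n)$. Given a linear order of the nodes, call $x$ \emph{weakly $k$-reachable} from $v$ if $x$ is the smallest node on some path from $v$ to $x$ with at most $k$ edges. Van den Heuvel, Ossona de Mendez, Quiroz, Rabinovich and Siebertz \cite{HOQRS17} prove that, for fixed $q\ge4$, every graph without a $K_q$ minor has an order in which $O(k^{q-1})$ nodes are weakly $k$-reachable from each node. Use these sets as labels. A shortest path of length at most $k$ has at most $k$ arcs, and its smallest node is weakly $k$-reachable from both endpoints. Hence $h=O(k^{q-1})$.

In both cases of the corollary, $h=O(n^{\eps/10}\log n)$ and $m=O(n^{1+\eps/10})$. Apply Theorem~\ref{thm:main} with $\eps/4$ in place of $\eps$. The global space is $O(n^{1+0.95\eps}\log^6n)=O(n^{1+\eps})$, and the labeling $L$ has size $O(n^{\eps/2})$.

A query $(u,v)$ is answered by evaluating $d_L(u,v)$. This value equals $d(u,v)$ if $d(u,v)\le k$, and exceeds $k$ otherwise. So $n$ queries take $O(n^{1+\eps/2})$ look-ups. Distances from a set of sources are given by Lemma~\ref{lem:minima}.
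\end{proof}

\section{Conditional Lower Bound}\label{sec:lower}

For completeness, we adapt the cycle-shrinking argument of \cite{BDELM19} to labelings. It does not assume component stability.

\begin{theorem}\label{thm:lower}
Assume the 1 vs 2 cycle conjecture, and let $k=k(n)$ satisfy $\log^2n\le k\le n$. No low-space \mpc algorithm with polynomial global space computes a $k$-hub labeling with high probability in $o(\log k)$ rounds. This holds even for unweighted undirected graphs of maximum degree two.
\end{theorem}
\begin{proof}
Suppose that there is such an algorithm, and consider an instance of the 1 vs 2 cycle problem. For a large constant $C$, let $p=\max\{C\ln n/k,\ n^{-\delta/2}\}$. By the assumption on $k$, we have $p\le k^{-\Omega(1)}$.

While more than $n^\delta$ nodes remain, perform the following phase. Pad the graph to $n$ nodes with isolated nodes and compute a $k$-hub labeling. Mark each cycle node independently with probability $p$. By Lemma~\ref{lem:minima}, assign each cycle node to its nearest marked node within distance $k$, with ties broken by identifier. Contract each class of this assignment.

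The following holds in all phases with high probability. By Chernoff's inequality, a cycle of length $N\ge n^\delta/3$ receives $(1\pm n^{-\delta/5})pN$ marks. Every node has a marked node within distance $k$. Each class is a path, because the next node on the way to a chosen mark chooses the same mark. So every cycle contracts to a cycle whose length is its number of marks. If there are two cycles, their lengths stay within a factor $1+o(1)$ of each other over $O(\log n)$ phases, so the bound $N\ge n^\delta/3$ does hold whenever a phase is run.

After $O(\log n/\log k)$ phases, the graph fits on one machine, which counts the cycles. Each phase takes $o(\log k)+O(1)=o(\log k)$ rounds. The total is $o(\log n)$, contradicting the conjecture.
\end{proof}

\end{document}
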